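# Stochastic Gradient Descent with the Exponential Loss: A Sharp Threshold for Convergence of Expected Classification Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic gradient descent (SGD) for kernel classification under a strong low-noise condition. Nitanda and Suzuki (2019) proved that, with learning rates $2/(\lambda(\gamma+t))$, the expected classification error converges exponentially for losses with a bounded derivative. For the exponential loss they proposed adding a projection. We determine when their method works for this loss without one. For the Gaussian kernel in dimension at least two, the offset $\gamma$ has a threshold at $\log\gamma\sim\Gamma/\sqrt{e\lambda}$, where $\Gamma$ is an explicit function of the diameter of the support. Above the threshold, convergence is exponential. Below it, the error does not converge to the Bayes error for any distribution satisfying the assumptions. This follows from a criterion for general learning rates, which also gives the critical schedule $(e/\Gamma^2)\log t/t$ for unregularized SGD and an exponential separation from the logistic loss.

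## 1 Introduction

A binary classifier is judged by its expected classification error, but is usually trained on a convex surrogate such as the logistic or the exponential loss. Both losses are classification calibrated (Bartlett et al., 2006), and their Bayes rules differ only by a factor of two. One might therefore expect a training method to have similar guarantees for both.

When the conditional label probabilities stay away from $1/2$, the excess classification error can decay exponentially (Koltchinskii and Beznosova, 2005; Audibert and Tsybakov, 2007). Pillaud-Vivien et al. (2018) proved this for SGD with the squared loss. Nitanda and Suzuki (2019) proved it for smooth convex losses with a bounded derivative. With regularization parameter $\lambda$, their theorems allow an offset $\gamma$ of order $1/\lambda$. They also list the exponential loss as an application, to be handled by projecting onto a bounded set.

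Later work covers the hinge loss (Cabannes and Vigogna, 2023). It also covers margin losses including the exponential loss, under the assumption that the estimator concentrates (Vigogna et al., 2022). To our knowledge, it has remained open whether unmodified SGD attains an exponential rate with the exponential loss.

**Our contribution.** We show that it does so only with exponentially small learning rates, and we find the exact constant in the exponent. For the Gaussian kernel of width $\sigma$ and a support of diameter $\Delta$, the critical offset satisfies
$$\log\gamma\sim\sqrt{\frac{1-e^{-\Delta^2/\sigma^2}}{e\lambda}}\qquad(\lambda\to0).$$
The threshold is the same for every distribution on this support that satisfies the assumptions, and averaging does not change it. Below it, with positive probability, the iterates eventually predict the most recent training label at every input.

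Other learning rates do not remove the obstruction. We construct problems with a parameter $\mu$ on which the logistic loss reaches its exponential phase in $\mathrm{poly}(1/\mu)$ iterations. On these problems the exponential loss either fails to converge or has constant excess error for $\exp(\Omega(1/\mu))$ iterations.

**Technical difficulties.** The data are bounded, the initial function is zero, and the steps may be arbitrarily small. Divergence then requires a long sequence of samples, so we must find the largest value of an iterate that any such sequence can produce. A perceptron-type calculation (Novikoff, 1962) gives the largest Hilbert norm. However, the gradient depends on function values, and the natural way to increase the norm does not maximize them. We show that further samples can rotate the iterate with almost no loss of norm. These rotations act transitively enough to give the exact constant.

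## 2 Problem Setting

Let $\rho$ be a distribution on $\mathcal X\times\{-1,1\}$, where $\mathcal X\subset\mathbb R^d$ and $d\ge2$. Write $\mathcal R(g)=\mathbb P(\operatorname{sgn}g(X)\ne Y)$, and let $\mathcal R_*$ be the Bayes error.

Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of a kernel $k$ on $\mathbb R^d$, with norm $\|\cdot\|$. Put $k_x=k(x,\cdot)$ and $\|g\|_\infty=\sup_{x\in\mathcal X}|g(x)|$. For $\lambda\in[0,1]$, the objective is
$$\mathcal L_\lambda(g)=\mathbb E\,e^{-Yg(X)}+\tfrac\lambda2\|g\|^2,$$
and $g_\lambda$ denotes its minimizer in $\mathcal H$.

## 3 Stochastic Gradient Descent and its Learning Rates in RKHS

> **Algorithm 1.** Set $g_1=0$. For $t=1,\dots,T$, draw $(X_t,Y_t)\sim\rho$ independently and set
> $$g_{t+1}=(1-\eta_t\lambda)g_t+\eta_tY_te^{-Y_tg_t(X_t)}k_{X_t}.$$
> Return $g_{T+1}$, or the average $\sum_{t=1}^{T+1}\alpha_tg_t$.

We write $\mathcal E_T$ for the expected value of $\mathcal R-\mathcal R_*$ at the output. The choices of Nitanda and Suzuki are
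$$\eta_t=\frac2{\lambda(\gamma+t)},\qquad\alpha_t=\frac{2(\gamma+t-1)}{(2\gamma+T)(T+1)}.\tag{1}$$

Call a deterministic schedule *regular* if it is non-increasing, $0<\eta_1\le1/3$, and $\eta_{2t}\ge\eta_t/2$ for all $t$. Then $\eta_{t+1}\ge\eta_t/2$ and $\eta_t\ge\eta_1/(2t)$. Schedule (1) is regular when $\gamma\ge6/\lambda$.

Put $S_t=\sum_{s<t}\eta_s$, and define
$$N_1=0,\qquad N_{t+1}=(1-\eta_t\lambda)^2N_t+\eta_t(2-\eta_t\lambda)/e.\tag{2}$$
Thus
$$N_t=\frac{1-\prod_{s<t}(1-\eta_s\lambda)^2}{e\lambda}\quad(\lambda>0),\qquad N_t=\frac{2S_t}e\quad(\lambda=0).$$
In both cases, $0\le N_{t+1}-N_t\le\eta_t$ and $\lambda N_t\le1/e$.

## 4 Analyses

The following assumptions are in force throughout.

**Assumption 1.**

- **(B1)** $\mathcal X$ is compact, is the closure of its interior, and is the support of $\rho_{\mathcal X}$.
- **(B2)** $k(x,x)=1$ and $k>0$. The map $x\mapsto k_x$ is smooth with injective derivative. No nonzero element of $\mathcal H$ vanishes on a nonempty open set.
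- **(B3)** $|\rho(1|X)-1/2|>\delta$ almost surely, for some $\delta\in(0,1/2)$.
- **(B4)** $\rho(1|X)\in(0,1)$ almost surely, and $g_*(x)=\frac12\log\frac{\rho(1|x)}{\rho(-1|x)}$ belongs to $\mathcal H$.

Conditions (B3) and (B4) are the distributional assumptions of Nitanda and Suzuki, specialized to the exponential loss. They imply that $g_*$ has the Bayes sign and that
$$|g_*|\ge m:=\tfrac12\log\frac{1+2\delta}{1-2\delta}.$$
We use their Proposition A and its proof, which give $\|g_\lambda\|\le\|g_*\|$ and $\|g_\lambda-g_*\|\to0$ as $\lambda\to0$. That proof does not use a bounded derivative.

The geometry enters through
$$\kappa=\min_{x,x'\in\mathcal X}k(x,x'),\qquad\Gamma=\Gamma(\mathcal X)=\sqrt{1-\kappa^2}\in(0,1).$$
The Gaussian kernel $\exp(-|x-x'|^2/2\sigma^2)$ satisfies (B2), the last condition holding by analyticity. For this kernel, $\Gamma^2=1-\exp(-\operatorname{diam}(\mathcal X)^2/\sigma^2)$.

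### 4.1 Main Results

**Theorem 1 (Threshold for the offset).** *Fix $\epsilon\in(0,1)$. For all sufficiently small $\lambda>0$, Algorithm 1 with (1) satisfies the following, with or without averaging.*

*(a) If $\log\gamma\ge(1+\epsilon)\Gamma/\sqrt{e\lambda}$, then for $T\ge16\gamma\|g_*\|^2/m^2$,*
$$\mathcal E_T\le2\exp\left(-\frac{m^2\lambda^2T}{2^9M^2}\right),\qquad M=e^{\|g_*\|_\infty+m/2}.$$

*(b) If $\gamma\ge6/\lambda$ and $\log\gamma\le(1-\epsilon)\Gamma/\sqrt{e\lambda}$, then $\liminf_{T\to\infty}\mathcal E_T>0$.*

The rate in (a) has the same form as that of Nitanda and Suzuki, with $M$ independent of $\lambda$. Part (b) shows that their theorems do not extend to the exponential loss with any offset polynomial in $1/\lambda$ in this range.

The next theorem treats general learning rates.

**Theorem 2 (Threshold for regular schedules).** *For each $\epsilon\in(0,1)$ there is $C=C(\epsilon,k,\mathcal X)$ such that the following hold for every $\lambda\in[0,1]$ and every regular schedule.*

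*(a) Suppose that*
$$\log(1/\eta_t)\ge(1+\epsilon)\Gamma\sqrt{N_t}+C\quad\text{for all }t.\tag{3}$$
*Then $\eta_te^{\|g_t\|_\infty}\le1/2$ for all $t$, on every sample sequence.*

*(b) Suppose that*
$$\log(1/\eta_t)\le(1-\epsilon)\Gamma\sqrt{N_t}-C\quad\text{for some }t.\tag{4}$$
*Then, with positive probability, $\|g_T\|\to\infty$ and $\operatorname{sgn}g_{T+1}\equiv Y_T$ on $\mathcal X$ for all large $T$. Moreover, $\liminf\mathcal E_T>0$ for every output that is a convex combination of the iterates with $\alpha_{T+1}\ge1/(T+1)$.*

**Corollary 1 (Unregularized SGD).** *Let $\lambda=0$ and $\eta_t=A\log(\gamma+t)/(\gamma+t)$, and return the last iterate.*

- *If $0<A<e/\Gamma^2$, then $\mathcal E_T\to0$ for all sufficiently large $\gamma$.*
- *If $A>e/\Gamma^2$, then $\liminf\mathcal E_T>0$ for every $\gamma$ that makes the schedule regular.*

*The second conclusion also holds for $\eta_t=ct^{-\theta}$ with $0\le\theta<1$, however small $c\in(0,1/3]$ is.*

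Small learning rates need not delay classification, because the sign of an iterate does not depend on its scale. The next theorem shows that they can.

**Theorem 3 (Separation from the logistic loss).** *Let $k$ be the Gaussian kernel on $\mathbb R^2$ with $\sigma=1$, and return the last iterate. There are absolute constants $c,C,\bar\eta>0$ such that, for every sufficiently small $\mu>0$, some distribution $\rho_\mu$ satisfies Assumption 1 with $\delta=1/3$ and $\|g_*\|\le C/\mu$, and has the following properties.*

*(a) SGD with the logistic loss, schedule (1), $\lambda=\mu^5$ and $\gamma=6/\lambda$ satisfies $\mathcal E_T\le2\exp(-c\mu^{10}T)$ for $T\ge C\mu^{-15}$.*

*(b) With the exponential loss, any $\lambda\in[0,1]$, and any regular schedule with $\eta_1\le\bar\eta$, either $\liminf\mathcal E_T>0$ or*
$$\frac1n\sum_{T=n}^{2n-1}\mathcal E_T\ge\frac1{40}\qquad\text{for all }C\le n\le e^{c/\mu}.$$

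**Remark.** We do not estimate the positive limit inferior in these results, and it may be extremely small. The results concern convergence to the Bayes error. They do not exclude reaching a fixed accuracy quickly with a schedule that ultimately fails to converge.

### 4.2 Proof Idea

Complete proofs are in the Appendix. Consider an update $g\mapsto g^+$ at $(x,y)$. Call $v=yg(x)$ its *margin* and $z=\eta e^{-v}$ its *length*. Then
$$\|g^+\|^2=(1-\eta\lambda)^2\|g\|^2+2(1-\eta\lambda)vz+z^2.\tag{5}$$
Since $ve^{-v}\le1/e$, with equality at $v=1$, short steps can raise the squared norm to about $N_t$ and no further.

Let $P_xg=g-g(x)k_x$ be the projection onto $k_x^\perp$. Then $\Gamma=\max_{x,x'}\|P_xk_{x'}\|$, which is the largest value of a unit-norm function having a zero in $\mathcal X$. Short steps cannot make an iterate large and of one sign everywhere. This leads to the upper bound.

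**Proposition 1.** *For $\epsilon\in(0,1]$ there is $C(\epsilon,k,\mathcal X)$ such that (3) implies*
$$\|g_t\|^2\le(1+\epsilon)N_t,\qquad\eta_te^{\|g_t\|_\infty}\le1/2$$
*on every sample sequence in $\mathcal X\times\{-1,1\}$.*

For the converse, we first increase the norm with samples of margin one. Next, presenting $x$ repeatedly with the label $-\operatorname{sgn}g(x)$ approximately applies $P_x$. This uses total learning rate $O(\|g\|)$, whereas increasing the norm used order $\|g\|^2$. Any fixed number of projections therefore has negligible cost.

**Proposition 2.** *Let $O$ be an open ball centered at $o$, and let $u,h\in k_o^\perp$ be unit vectors. For every $\omega>0$ there are $x_1,\dots,x_n\in O$ with*
$$\|P_{x_n}\cdots P_{x_1}u-h\|\le\omega.$$

Transport by slowly varying projections is classical (Kato, 1950; Aharonov and Vardi, 1980). Rotation by projections also underlies the examples of Kopecká and Paszkiewicz (2017). We use the idea that small loops generate holonomy (Ambrose and Singer, 1953), and prove the required statement directly.

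**Auxiliary results for the main theorems.** Call an iterate $g_s$ *unstable* if, for some $x\in\mathcal X$, the value $a=|g_s(x)|$ satisfies
$$\eta_se^a\ge\max\{4a,8\}.$$

**Proposition 3.** *For $\epsilon\in(0,1)$ there is $C(\epsilon,k,\mathcal X)$ such that, under (4), some finite sample sequence in $\mathcal X\times\{-1,1\}$ produces an unstable iterate.*

**Proposition 4.** *If some finite sample sequence produces an unstable iterate, then the conclusions of Theorem 2(b) hold.*

Here the schedule is regular and $\lambda\in[0,1]$. Propositions 1 and 3 are deterministic and do not involve $\rho$. Together with Proposition 4, they prove Theorem 2.

**Comparison with other divergence results.** Gradient steps can diverge on rapidly growing objectives when the initial point or step is large (Asi and Duchi, 2019). Euler schemes with superlinear coefficients can diverge because of rare large Gaussian increments (Hutzenthaler et al., 2011). The final explosion in Proposition 4 is of this familiar kind. The new question is whether bounded samples can lead to it from zero.

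Chen et al. (2025) and Agrawal et al. (2026) prove tail lower bounds for stochastic approximation with multiplicative noise. They assume that the noise grows at most linearly in the iterate, which excludes the exponential loss.

## 5 Examples

The experiments of Nitanda and Suzuki use two rectangles whose union has squared diameter $18.44$. On that support, the Gaussian kernel with $\sigma=1$ has $\Gamma\approx1$. The leading expression $\exp(\Gamma/\sqrt{e\lambda})$ is about $2\times10^8$ at $\lambda=10^{-3}$ and $2\times10^{26}$ at $\lambda=10^{-4}$. These numbers only indicate scale, since Theorem 1 is asymptotic.

We next define the distributions in Theorem 3. Put $x_\pm=(\pm\mu,0)$ and $w=e^{-1/\mu}$. The marginal of $\rho_\mu$ is a mixture of uniform distributions on three closed discs:

| Center | Radius | Mass |
|---|---|---|
| $x_+$ | $w$ | $0.9(1-w)$ |
| $x_-$ | $w$ | $0.1(1-w)$ |
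| $(1,0)$ | $1/2$ | $w$ |

Denote the third disc by $K$. Define the labels by
$$\mathbb E[Y|x]=\tanh g_*(x),\qquad g_*=\frac{k_{x_+}-k_{x_-}}{1-e^{-2\mu^2}}.$$
Then $\|g_*\|\le C/\mu$. Also $g_*=\pm1+O(w/\mu)$ on the small discs, and $g_*\ge c/\mu$ on $K$. Since $\frac12\tanh1>1/3$, Assumption 1 holds for small $\mu$. The disc $K$ forces the learning rates to be small, and the two nearby discs then take a long time to separate.

## 6 Conclusion

We have located, to leading order in the exponent, the learning rates at which unprojected kernel SGD with the exponential loss stops converging to the Bayes error. The extension of Nitanda and Suzuki's theorems to this loss requires either a change of algorithm, such as their projection, or an exponentially large offset. The size of the error floor remains open, as do the exact thresholds in dimension one and for nonsmooth kernels.

# Appendix

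## A Proof of Proposition 1

Put $\omega=\epsilon\Gamma/2$. Choose $L\ge1$ with $3Le^{1-L}\le\omega^2/e$, and set
$$L_t=\sqrt{L^2+\omega^2N_t},\qquad C=L+3+\log(1/\epsilon).$$
We prove by induction that
$$\|g_t\|^2\le(1+\epsilon)N_t,\qquad\min_{\mathcal X}g_t\le L_t,\qquad\max_{\mathcal X}g_t\ge-L_t.\tag{6}$$
This holds at $t=1$. Assume it at time $t$, and choose $x$ with $g_t(x)\le L_t$. For every $x'\in\mathcal X$,
$$g_t(x')=g_t(x)k(x,x')+\langle g_t,P_xk_{x'}\rangle\le L_t+\Gamma\|g_t\|\le L+(1+\epsilon)\Gamma\sqrt{N_t}.$$
The same bound holds for $-g_t$. Hence (3) gives $\eta_te^{\|g_t\|_\infty}\le1/2$, and step $t$ has length $z\le1/2$. Write $\eta=\eta_t$.

*The norm.* If $v\le-1$, the last two terms of (5) have a negative sum. If $v>-1$, their sum is at most
$$\eta(2-\eta\lambda)/e+e^2\eta^2\le(1+\epsilon)\eta(2-\eta\lambda)/e,$$
because $\eta\le\epsilon e^{-3}$. By (2), the first bound in (6) persists.

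*The minimum.* A negative label gives $g_{t+1}\le(1-\eta\lambda)g_t$ pointwise. A positive label at a point with $g_t(x)\le L_t-1$ gives $g_{t+1}(x)\le L_t$. In the remaining case,
$$\min g_{t+1}\le(1-\eta\lambda)L_t+\eta e^{1-L_t}.$$
The square of the right side is at most
$$(1-\eta\lambda)^2L_t^2+3\eta L_te^{1-L_t}\le L^2+\omega^2\big((1-\eta\lambda)^2N_t+\eta/e\big)\le L_{t+1}^2.$$
The argument for the maximum is symmetric. ∎

## B Proof of Proposition 2

**Step 1: transport along a path.** Let $c:[0,1]\to O$ be smooth, and put $\psi(s)=k_{c(s)}$. Solve $U'=\Omega U$ with $U(0)=I$, where
$$\Omega(s)g=\langle\psi,g\rangle\psi'-\langle\psi',g\rangle\psi.$$
Since $\Omega$ is skew, $U(s)$ is orthogonal. Since $\Omega\psi=\psi'$, we have $U(s)\psi(0)=\psi(s)$.

For a unit vector $g\perp\psi(0)$, the vector $G(s)=U(s)g$ therefore satisfies
$$G\perp\psi,\qquad G'=-\langle\psi',G\rangle\psi.\tag{7}$$
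Taylor expansion gives $P_{c(s+\tau)}G(s)=G(s+\tau)+O(\tau^2)$, uniformly in $g$ and $s$. Projections are contractions, so these errors add. Thus $P_{c(1)}\cdots P_{c(2/n)}P_{c(1/n)}$ converges to $U(1)$ in operator norm on $\psi(0)^\perp$. Piecewise smooth paths are handled by concatenation, and reversing a path inverts its transport.

Let $\mathcal G$ be the operator-norm closure of the group of transports around loops based at $o$, acting on $k_o^\perp$. It suffices to show that $\mathcal Gu$ is dense in the unit sphere of $k_o^\perp$.

**Step 2: small loops.** Fix $x\in O$ and a plane $E\subset\mathbb R^d$ with basis $b_1,b_2$. The derivatives $a_i=\partial_{b_i}k_x$ are independent and orthogonal to $k_x$. Take a smooth closed curve $(\ell_1,\ell_2)$ starting at zero with $\int\ell_1\ell_2'=1$, and consider the loop
$$c=x+\tau(\ell_1b_1+\ell_2b_2).$$
Along it, $G=g+O(\tau)$, and
$$P_x\psi=\tau\sum_i\ell_ia_i+O(\tau^2),\qquad\psi'=\tau\sum_i\ell_i'a_i+O(\tau^2).$$
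Apply $P_x$ to (7) and integrate. As both $g$ and $G(1)$ are orthogonal to $k_x$,
$$G(1)=g+\tau^2Jg+O(\tau^3),\qquad Jg=\langle a_1,g\rangle a_2-\langle a_2,g\rangle a_1.$$
Repeating the loop $\lfloor\theta/\tau^2\rfloor$ times gives $e^{\theta J}+O(\tau)$. The operators $e^{\theta J}$ are all the rotations of $\operatorname{span}(a_1,a_2)$, extended by the identity on its complement.

Let $U_x$ be transport along the segment from $o$ to $x$. Conjugating by $U_x$ shows that $\mathcal G$ contains all rotations of the plane
$$\Pi(x,E)=U_x^{-1}\operatorname{span}(a_1,a_2).$$

**Step 3: the planes span a dense subspace.** Suppose that $g\in k_o^\perp$ is orthogonal to every $\Pi(x,E)$. Along any segment from $o$, we then have $\langle\psi',G\rangle=0$, so $G$ is constant by (7). Hence $g\perp k_x$ for all $x\in O$, and (B2) gives $g=0$.

The planes depend continuously on $(x,E)$, which ranges over a connected set. Any two are therefore joined by a finite chain in which consecutive planes are not orthogonal. Consequently, $u$ and $h$ can be approximated arbitrarily well by unit vectors in a sum $\Pi_1+\dots+\Pi_r$, where no plane after the first is orthogonal to the sum of its predecessors.

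**Step 4: transitivity.** We claim that the compact group obtained by closing the group generated by rotations of these planes is transitive on the unit sphere of their sum. This is clear for one plane. Suppose that it holds for a partial sum $V$, and add a plane $\Pi\not\perp V$.

In any orbit on the sphere of $V+\Pi$, choose $g=v+w$, with $v\in V$ and $w\perp V$, that minimizes $\|w\|$. Suppose $w\ne0$. Then $w\not\perp\Pi$, so there is a unit vector $a\in\Pi$ with $\langle w,a\rangle\ne0$ and $a\not\perp V$.

Since $\dim V\ge2$, we can rotate $v$, keeping $w$ fixed, so that $v\perp a$. The vector $g-2\langle g,a\rangle a$ is obtained from $g$ by a rotation of $\Pi$, so it lies in the same orbit. Its squared distance from $V$ is
$$\|w\|^2-4\langle w,a\rangle^2\|\operatorname{proj}_Va\|^2<\|w\|^2,$$
a contradiction. Every orbit thus meets $V$, which proves the claim and the proposition. ∎

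## C Proof of Theorem 2

It remains to prove Propositions 3 and 4.

### Proof of Proposition 3

Choose an interior point $o$ and a point $x'\in\mathcal X$ with $\|P_ok_{x'}\|\ge(1-\epsilon/4)\Gamma$. Put
$$h=\frac{P_ok_{x'}}{\|P_ok_{x'}\|},\qquad u=\frac{\partial_1k_o}{\|\partial_1k_o\|},\qquad c_0=\|u\|_\infty>0,\qquad\omega=\min\Big\{\frac{c_0^2}{200},\frac{\epsilon\Gamma}{20}\Big\}.$$
Apply Proposition 2 in a ball contained in $\mathcal X$. With $u_0=u$ and $u_j=P_{x_j}u_{j-1}$, we obtain
$$\|u_n-h\|\le\omega,\qquad\sum_{j=1}^nu_{j-1}(x_j)^2=1-\|u_n\|^2\le2\omega.\tag{8}$$
These choices depend only on $\epsilon$, $k$ and $\mathcal X$.

Let $t$ satisfy (4), and put $D=\sqrt{N_t}$ and $D_1=(1-\epsilon/4)D$. Then $D\ge C$ and $\lambda\le D^{-2}$. By choosing $C$ large, we may take $D$ large and $\lambda$ small relative to all the constants below.

**Step 1: increasing the norm.** Consider the convex cone
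$$\mathcal C=\{bu+w:\ b\ge0,\ w\perp u,\ w\perp k_o,\ \|w\|\le\omega b\}.$$
Two of its elements, with coefficients $b$ and $b'$, have inner product at least $bb'/2$.

Let $x(s)=o+se_1$. We have $yP_ok_{x(ys)}=s\,\partial_1k_o+O(s^2)$. Hence there are $s_0,c_1>0$ such that, for both labels $y$ and all $s\in[0,s_0]$,
$$x(ys)\in\mathcal X,\qquad yP_ok_{x(ys)}\in\mathcal C,\qquad\langle yk_{x(ys_0)},u\rangle\ge c_1.$$

We maintain the conditions $|g(o)|\le1$ and $P_og\in\mathcal C$. Write $b=\langle g,u\rangle$, and choose $y$ with $yg(o)\le0$. The margin
$$v(s)=yg(x(ys))=yg(o)k(o,x(ys))+\langle P_og,yP_ok_{x(ys)}\rangle\tag{9}$$
satisfies $v(s)\ge-1$, $v(0)\le0$ and $v(s_0)\ge-1+c_1b/2$.

If $v(s_0)\ge1$, choose $s$ with $v(s)=1$. Otherwise choose $s=s_0$. Present the sample $(x(ys),y)$. The step has length between $\eta/e$ and $e\eta\le1$, so both conditions persist.

Put $B=1+8/c_1$. Since $\|g\|\le1+2b$, the chosen margin equals one whenever $\|g\|\ge B$.

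While $\|g\|<B$, the chosen sample satisfies $\langle yk_{x(ys)},u\rangle\ge1/(2B)$. This follows from (9) when the margin is one, and from $c_1\ge1/(2B)$ otherwise. Thus
$$b^+\ge b-\eta\lambda B+\frac\eta{2eB}\ge b+\frac\eta{6B}.$$
The norm therefore reaches $B$ at a time $i$ with $S_i\le6B^2+1$.

For a step of margin one and $\lambda\le1/e$, identity (5) gives
$$\|g^+\|^2\ge(1-\eta\lambda)^2\|g\|^2+\eta(2-\eta\lambda)/e.$$
Since $e\lambda B^2\le1$, the norm stays at least $B$ from then on. Comparing with (2), we get
$$\|g_i\|^2\ge N_i-6B^2-1\quad\text{at all times }i.$$

Stop at the first time $t_1$ with $\|g_{t_1}\|\ge D_1$. Then $\|g_{t_1}\|\le D_1+1$ and $N_{t_1}\le D_1^2+6B^2+2$. For large $D$, it follows that
$$\|g_{t_1}-D_1u\|\le3\omega D,\qquad S_t-S_{t_1}\ge N_t-N_{t_1}\ge\epsilon D^2/4.\tag{10}$$

In particular, $c_0D/2\le\|g_{t_1}\|_\infty\le D$. If $\eta_{t_1}\ge e^{-c_0D/4}$, then $g_{t_1}$ is already unstable. We may therefore assume that $\eta_i<e^{-c_0D/4}$ for all $i\ge t_1$.

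**Step 2: rotating.** In stage $j=1,\dots,n$, present $x_j$ with the label $-\operatorname{sgn}g(x_j)$ until $|g(x_j)|\le1$. We claim that stage $j$ ends with
$$\|g-D_1u_j\|\le3\omega D+3j.$$

By induction, (8) and (10), the stage begins with $\|g\|\le2D$ and
$$|g(x_j)|\le(\sqrt{2\omega}+3\omega)D+3n\le c_0D/4.$$
Each step therefore has length in $[\eta,1]$. It either ends the stage or decreases $|g(x_j)|$ by at least $\eta$. Hence the learning rates in the stage sum to at most $D$.

During the stage, $P_{x_j}g$ changes only through regularization, by at most $2\lambda D^2\le2$ in norm. The final iterate is thus within distance $3$ of the projection of the initial one. This proves the claim.

All stages together use total learning rate at most $nD\le\epsilon D^2/4$. By (10), they end at a time $i\le t$. The value $a=g_i(x')$ satisfies
$$2D\ge a\ge(1-\epsilon/4)^2\Gamma D-4\omega D-3n\ge(1-3\epsilon/4)\Gamma D.$$
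By monotonicity and (4), $\eta_ie^a\ge e^{\epsilon\Gamma D/4}\ge8D$. Hence $g_i$ is unstable. ∎

### Proof of Proposition 4

**Step 1: a deterministic explosion.** Starting from the unstable iterate, keep presenting the same point $x$ with the label $-\operatorname{sgn}g(x)$. If $a=|g(x)|$ and $z=\eta e^a\ge\max\{4a,8\}$, the next values satisfy
$$a^+\in[3z/4,z],\qquad z^+\ge\tfrac12ze^{a^+-a}\ge\tfrac12ze^{z/2}\ge4z.$$
Instability therefore persists. The lengths $z_j$ grow faster than every geometric sequence, and $g_{j+1}=y_jz_jk_x+o(z_j)$ in norm.

Put $q_j=\min_{x\in\mathcal X}Y_jg_{j+1}(x)$, and call time $j$ *explosive* if
$$q_j>\max\{16^j,\ \tfrac\kappa2\|g_{j+1}\|\}.$$
On the sequence just constructed, every large time is explosive.

For fixed labels, being explosive is an open condition on the inputs. By (B1) and (B4), each neighborhood of a point of $\mathcal X$ has positive probability with either label. Thus every sufficiently large time $s$ is explosive with positive probability.

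**Step 2: random samples sustain it.** Let $j$ be a large explosive time, and suppose that the next change of label occurs at $j'\le2j$. The intervening steps add positive multiples of $Y_jk_{X_i}$, each of length at most one. For $j<i\le j'$, this gives
$$Y_jg_i\ge2^{-j}q_j\ge q_j^{3/4}\ \text{ on }\mathcal X,\qquad\|g_i\|\le3q_j/\kappa.$$
Step $j'$ has length
$$z\ge\frac{\eta_1}{4j}\exp(q_j^{3/4})\ge q_j^3.$$
Hence $q_{j'}\ge\kappa z-3q_j/\kappa$ and $\|g_{j'+1}\|\le z+3q_j/\kappa$. It follows that $j'$ is explosive and $q_{j'}\ge\kappa q_j^3/2$.

Let $p=\mathbb P(Y=1)\in(0,1)$. Let $\mathcal A$ be the event that $s$ is explosive and that, for every $j\ge s$, the labels $Y_j,\dots,Y_{2j}$ are not all equal. Given the first $s$ samples, the label condition fails with probability at most $\sum_{j\ge s}\max\{p,1-p\}^j$. So $\mathbb P(\mathcal A)>0$ for large $s$. On $\mathcal A$, the norms diverge and $\operatorname{sgn}g_{T+1}\equiv Y_T$ for $T\ge s$.

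**Step 3: the error.** On $\mathcal A$, suppose that $T$ is large and $Y_T\ne Y_{T-1}$. Let $j\ge T/2$ be the preceding change of label. Then $Y_Tg_{T+1}\ge\kappa q_j^3/2$, all earlier iterates have norm $O(q_j)$, and $q_j\ge4^T$. Every average with $\alpha_{T+1}\ge1/(T+1)$ therefore has constant sign $Y_T$.

Approximating $\mathcal A$ by events depending on finitely many samples gives, for either label $y$,
$$\mathbb P(\mathcal A,\ Y_{T-1}=-y,\ Y_T=y)\to p(1-p)\mathbb P(\mathcal A).$$
The excess errors of the two constant classifiers sum to $\mathbb E|2\rho(1|X)-1|\ge2\delta$. Hence $\liminf\mathcal E_T\ge2\delta p(1-p)\mathbb P(\mathcal A)>0$. ∎

## D Proofs of Theorem 1 and Corollary 1

We first record a recursion that involves only the noise at the optimum, following Bach and Moulines (2011). Assume that $\|g_\lambda-g_*\|<m/2$, that $\eta_1M\le1/2$, and that the conclusion of Theorem 2(a) holds. Put
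$$f_t=g_t-g_\lambda,\qquad\zeta_t=-Y_te^{-Y_tg_\lambda(X_t)}k_{X_t}+\lambda g_\lambda.$$
Optimality of $g_\lambda$ gives $\mathbb E\zeta_t=0$ and $\|\zeta_t\|\le2M$. By the mean value theorem,
$$f_{t+1}=(1-\eta_t\lambda)f_t-\eta_t\big(\ell_tf_t(X_t)k_{X_t}+\zeta_t\big),$$
where $\ell_t$ lies between $e^{-Y_tg_t(X_t)}$ and $e^{-Y_tg_\lambda(X_t)}$. We have $\eta_t\ell_t\le1/2$ and $\eta_t\lambda\le1/3$. Expanding the square yields
$$\|f_{t+1}\|^2\le(1-\eta_t\lambda)^2\|f_t\|^2-2\eta_t(1-\eta_t\lambda)\langle f_t,\zeta_t\rangle-\tfrac13\eta_t\ell_tf_t(X_t)^2+8M^2\eta_t^2.\tag{11}$$

**Proof of Theorem 1(a).** We have $N_t\le1/(e\lambda)$ and $\log(1/\eta_t)\ge\log\gamma+\log(\lambda/2)$. For small $\lambda$, condition (3) holds with $\epsilon/2$, and so do the other hypotheses of (11).

We use a moment generating function recursion in the style of Harvey et al. (2019). Put $\theta=\lambda^2/(32M^2)$ and $\tau=\gamma+t$, so that $8M^2\theta\tau\eta_t^2=1/\tau$. Hoeffding's lemma and (11) give
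$$\log\mathbb E\big[e^{\theta\tau\|f_{t+1}\|^2}\,\big|\,f_t\big]\le\theta\tau(1-2/\tau)^2(1+1/\tau)\|f_t\|^2+1/\tau.$$
The coefficient of $\|f_t\|^2$ is at most $(1-2/\tau)\theta(\tau-1)$. Let
$$F_t=\log\mathbb E\,e^{\theta(\gamma+t-1)\|f_t\|^2}.$$
Jensen's inequality gives $F_{t+1}\le(1-2/\tau)F_t+1/\tau$. Hence $F_t\le\frac12+\theta\gamma\|g_*\|^2$ for all $t$.

For the average $\bar f=\sum_t\alpha_tf_t$, convexity gives
$$(\gamma+T/2)\|\bar f\|^2\le\frac1{T+1}\sum_{t=1}^{T+1}(\gamma+t-1)\|f_t\|^2.$$
By convexity of the exponential and Markov's inequality, either output $\hat g$ satisfies
$$\mathbb P(\|\hat g-g_\lambda\|>m/2)\le\exp\big(\tfrac12+\theta\gamma\|g_*\|^2-\theta Tm^2/8\big).$$
Outside this event, $\|\hat g-g_*\|_\infty<m$, so $\hat g$ is a Bayes classifier. The condition on $T$ now gives the stated bound. ∎

**Proof of Theorem 1(b).** Take $t=\lceil\gamma/\lambda\rceil$. For small $\lambda$,
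$$1/\eta_t\le\gamma,\qquad\prod_{s<t}(1-\eta_s\lambda)\le\Big(\frac{\gamma+1}{\gamma+t}\Big)^2\le4\lambda^2.$$
Thus $N_t=(1-o(1))/(e\lambda)$, and (4) holds with $\epsilon/2$. The weights in (1) increase in $t$, so $\alpha_{T+1}\ge1/(T+1)$. Theorem 2(b) applies. ∎

**Proof of Corollary 1.** Integral comparison gives $N_t\sim(A/e)\log^2(\gamma+t)$ as $t\to\infty$, and $N_t\le(A/e)\log^2(\gamma+t)$ when $\gamma\ge e$. Also $\log(1/\eta_t)\sim\log(\gamma+t)$ as $\gamma+t\to\infty$.

If $A\Gamma^2>e$, then (4) eventually holds for a small $\epsilon$. It also eventually holds for $\eta_t=ct^{-\theta}$, because $N_t$ then grows polynomially.

If $A\Gamma^2<e$ and $\gamma$ is large, then (3) and (11) hold, with $g_0=g_*$. We use the Robbins–Siegmund theorem (1971). It states that if nonnegative adapted sequences satisfy $\mathbb E[V_{t+1}|\mathcal F_t]\le V_t-W_t+b_t$ with $\sum b_t<\infty$, then almost surely $V_t$ converges and $\sum W_t<\infty$.

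Applied to (11), it shows that $f_t$ is almost surely bounded, so $\ell_t$ is bounded below on each path, whatever the current sample. It then gives $\sum_t\eta_ta_t<\infty$ for $a_t=\|f_t\|_{L^2(\rho_{\mathcal X})}^2$.

On each such path, $|a_{t+1}-a_t|\le C'\eta_t$ for some finite $C'$. If $a_t\ge2r>0$ infinitely often, each such time starts a stretch of total learning rate at least $r/C'$ on which $a\ge r$. This contradicts summability. Hence $a_t\to0$. Finally, $\mathcal R(g_t)-\mathcal R_*\le\min\{1,a_t/m^2\}$, and dominated convergence completes the proof. ∎

## E Proof of Theorem 3

We use $\rho_\mu$ from Section 5. Constants $c$ and $C$ are absolute and may change between occurrences.

**(a)** The logistic Bayes rule is $2g_*$. Let $\tilde g_\lambda$ be the regularized logistic minimizer. Theorem 1 of Nitanda and Suzuki, with the condition on $\lambda$ from the proof of their Proposition 1, specializes as follows. If $\|\tilde g_\lambda-2g_*\|<m$ and $\gamma=6/\lambda$, then $\mathcal E_T\le2e^{-c\lambda^2T}$ for $T\ge C\lambda^{-3}$. We check the hypothesis for $\lambda=\mu^5$.

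Let $g^0$ be the regularized logistic minimizer when the marginal is replaced by masses $0.9$ and $0.1$ at $x_+$ and $x_-$. It lies in $\operatorname{span}(k_{x_+},k_{x_-})$. Comparison with $2g_*$ shows that $\|g^0\|\le C/\mu$ and that its excess logistic risk is at most $C\mu^3$. Local strong convexity of the two conditional risks gives
$$|g^0(x_\pm)-2g_*(x_\pm)|\le C\mu^{3/2}.$$
The Gram matrix of $x_\pm$ has smallest eigenvalue $1-e^{-2\mu^2}\ge\mu^2$. Hence $\|g^0-2g_*\|\le C\mu^{1/2}$.

Under $\rho_\mu$, the regularized logistic gradient at $g^0$ has norm at most $Cw/\mu$. Strong convexity gives $\|\tilde g_\lambda-g^0\|\le Cw/(\mu\lambda)\to0$. This proves (a).

**(b)** Suppose that $\liminf\mathcal E_T=0$. Apply Proposition 3 to the fixed disc $K$, and Proposition 4 to $\rho_\mu$. They imply
$$\log(1/\eta_t)>\tfrac12\Gamma(K)\sqrt{N_t}-C\quad\text{for all }t.\tag{12}$$
Once $\sqrt{N_t}\ge C\log n$, the increments of $N_t$ are therefore at most $1/(2n)$. Thus $N_{2n}\le C\log^2n$.

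Choose a fixed disc $K'$ around the origin with $\Gamma(K')\le\Gamma(K)/8$. Average (12) with $\log(1/\eta_t)\ge\log(1/\bar\eta)$. For small $\bar\eta$, this gives (3) on $K'$ with $\epsilon=1$.

For now, sample from $\rho_\mu$ conditioned on the two small discs, which lie in $K'$. By Proposition 1, all steps have length at most $1/2$, and $\|g_t\|^2\le2N_t$. Also $\|g_t\|\le CS_t$. For $S_t\ge1$ this follows from the norm bound, and for $S_t<1$ every earlier step $s$ has length at most $e^{\sqrt2}\eta_s$.

Let $W=\{n+1,\dots,2n\}$ and $\Sigma=\sum_{t\in W}\eta_t$. Regularity gives $\eta_t\le(4n/t)\eta_{2n}$ for $t\le2n$, so $S_{2n}\le C\Sigma\log n$. Therefore
$$\|g_t\|\le C\min\{1,\Sigma\}\log n\qquad(t\in W).$$

Fix a small absolute constant $\omega$. Put $\beta=\omega\min\{1,\Sigma\}$ and $a_t=g_t(0)$. If $n\le e^{c/\mu}$ with $c$ small enough, then on both small discs
$$|g_t(x)-a_t|\le2\mu\|g_t\|\le\beta\qquad(t\in W).$$
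Whenever $|a_t|>\beta$, the iterate has a single sign on both discs. Its excess error under $\rho_\mu$ is then at least $1/20$.

We show that $|a_t|\le\beta$ is infrequent. The recursion is
$$a_{t+1}-a_t=\eta_t\big(Y_te^{-Y_tg_t(X_t)}k(X_t,0)-\lambda a_t\big).$$
Since $\mathbb EY\to0.8\tanh1>0.6$ as $\mu\to0$, the conditional mean of this increment is at least $\eta_t/2$ when $|a_t|\le2\beta$, provided $\omega$ and $\mu$ are small.

Choose a $C^2$ function $F$ with $0\le F'\le1$ and $|F''|\le2/\beta$, such that $F'=1$ on $[-\beta,\beta]$ and $F'=0$ outside $[-2\beta,2\beta]$. If $|a_t|\ge1$, then $a_{t+1}$ has the same sign and $|a_{t+1}|\ge1/6\ge2\beta$, so $F$ does not change. If $|a_t|<1$, the increment is $O(\eta_t)$. Taylor's formula, summed over $W$, gives
$$\frac12\sum_{t\in W}\eta_t\mathbb P(|a_t|\le\beta)\le4\beta+\frac{C\eta_n\Sigma}\beta\le\Big(4\omega+\frac C\omega\max\{\bar\eta,2/n\}\Big)\Sigma.$$

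Choose $\omega$ small, then $\bar\eta$ small and $n$ large, so that the right side is at most $\Sigma/16$. Since $\eta_t\ge\Sigma/(2n)$ on $W$, the average of $\mathbb P(|a_t|\le\beta)$ over $W$ is at most $1/4$.

Removing the conditioning changes each probability by at most $2nw\le1/4$. On average over $W$, the iterate therefore has excess error at least $1/20$ with probability at least $1/2$. This proves (b). ∎
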